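# Derandomization of PAC-Bayes Bounds by Complex Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that flatness at the trained weights, measured on the training sample alone, controls the risk of the deterministic network for every architecture built from analytic operations. This includes tanh, softplus and GELU networks, convolutions, layer normalization and softmax attention. We perturb the $m$ weights by complex Gaussian noise of level $\sigma$. Up to a factor $1-\varepsilon$, the deterministic loss is then at most the expected worst loss in a ball of radius $O(\sigma\sqrt{\ln(1/\varepsilon)+\ln\ln m})$ around the perturbed weights. Gaussian PAC-Bayes bounds therefore transfer to the deterministic network with the same KL term. For bounded Lipschitz losses we deduce a generalization gap of $\widetilde O((1+R\,\Gamma_S)/\sqrt n)$, where $R$ bounds the distance from initialization and $\Gamma_S$ is determined by Taylor coefficients at the trained weights on the training inputs. No supremum over parameters or inputs appears, and no global smoothness constant. For fully connected networks we bound $\Gamma_S$ by empirical Jacobians and obtain the optimal dependence on the width with polynomial dependence on the depth. An example shows that the general results fail for real perturbations and for any fixed number of derivatives.

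## 1 Introduction

The amount of weight noise that a trained network tolerates is one of the better empirical predictors of its test error (Jiang et al., 2020). PAC-Bayes theory turns this tolerance into a guarantee, sometimes a non-vacuous one (Dziugaite and Roy, 2017). That guarantee concerns the noisy network. The question is whether flatness observed on the training sample also certifies the network that is actually deployed.

Lemire Paquin, Chaib-Draa and Giguère (2026) approach this question by bounding the generalization gap of the Jensen gap between the two predictors. Their bound involves the Jacobian and Hessian of the score map, maximized over a whole ball of parameters, and a constant that must be valid for every possible input. In their experiments and their regularizer they substitute values observed during training, and they point out that the result is no longer a certified bound.

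We obtain a certified bound of this local kind. Our method uses the fact that the smooth operations in modern networks extend to complex arguments. In complex parameter space, the mean value property replaces the convexity that networks lack.

Our contributions are the following.

1. We prove a pointwise inequality between the deterministic loss and a Gibbs loss, valid for all analytic networks, weights and inputs. It derandomizes the PAC-Bayes-kl bound without changing the KL term (Theorem 3.3).

2. We bound the generalization gap for every bounded Lipschitz loss in terms of the distance from initialization times a label-free sharpness, evaluated at the trained weights on the training inputs (Theorem 3.5). Outside the sharpness, the architecture enters only through $\ln\ln m$ and the logarithm of the number of outputs. Corollary 3.6 gives a fast rate for classification.

3. We show that the inverse of this sharpness is the tolerable level of complex noise, up to a factor $O(\sqrt{\ln\ln m})$ (Proposition 6.1).

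4. For fully connected networks of width $d$ we bound the sharpness by first-order quantities (Theorem 4.1). In the standard scaling the resulting sample complexity is linear in $d$, whereas the Jacobian bound of Wei and Ma (2020) is quadratic for the same Frobenius distance.

5. We show that Theorem 3.3 is false for real perturbations, and that Theorem 3.5 is false if the sharpness is truncated at any fixed order (Proposition 7.1).

**Structure of the document.** Section 2 explains the idea and discusses earlier work. The main results come first, in Sections 3 and 4. Their proofs use estimates that are established independently in Sections 5 and 6. Section 7 contains the counterexample.

## 2 Motivation and relation to earlier derandomization methods

For a loss that is convex in the weights, Jensen's inequality bounds the deterministic loss by the Gibbs loss on every example, seen or unseen. Without convexity, real noise can hide the deterministic predictor. A Gaussian in high dimension concentrates near a sphere, and a network may behave in one way on that sphere and in another at its center. Nothing in the training sample excludes this on a test input.

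A holomorphic function, by contrast, equals its average over circles:
$$f(w)=\frac1{2\pi}\int_0^{2\pi}f(w+e^{i\theta}y)\,d\theta .$$
This identity does not suffice on its own. At complex weights a network has singularities or grows extremely fast, so the average may be determined by an event that PAC-Bayes bounds cannot detect. We need the network to behave well on an *entire* circle. Our main geometric lemma provides one: a very small neighborhood of any set of non-negligible Gaussian measure contains whole circles around the mean. It is therefore enough to require good behavior on a small ball around the perturbed weights. That requirement is a bounded loss, to which PAC-Bayes theory applies.

Margin-based derandomization goes back to Langford and Shawe-Taylor (2002). Its extensions to networks use perturbation estimates that hold for all inputs, or special architectures (Neyshabur et al., 2018; Banerjee et al., 2020; Biggs and Guedj, 2022). The bound behind sharpness-aware minimization (Foret et al., 2021) assumes that noise does not decrease the population loss. Our Gibbs loss combines random and worst-case perturbations, as the training method of Liu et al. (2022) does for real weights, and our theorem needs no such assumption. The unconditional pointwise bounds of Li and Xu (2026) involve a population metric, and their fully empirical version requires an additional condition on the features.

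The closest results are those of Nagarajan and Kolter (2019), Wei and Ma (2019, 2020), and Daniely and Granot (2019). Nagarajan and Kolter transfer a list of layerwise conditions from the sample to the population, one condition at a time. The list must be designed for the architecture, and they do so for ReLU networks. Wei and Ma obtain bounds in terms of empirical Jacobians by covering each layer separately, which costs a factor $\sqrt d$ in front of the Frobenius norms. Daniely and Granot avoid that factor for analytic activations by building unbiased estimators from power series. Their result is for constant depth and bounded spectral norms, and does not adapt to flatness.

Several of our tools have precedents. Complex noise is used to remove bias in measurement error models (Novick and Stefanski, 2002). Our sharpness is a Gaussian average of a quantity resembling the $\gamma$-invariant of Smale (1986). Combining PAC-Bayes bounds across scales follows Audibert and Bousquet (2007); see also Miyaguchi (2019).

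## 3 Generalization bounds for bounded loss functions from complex perturbations

Let $S=\{(x_i,y_i)\}_{i=1}^n\sim D^n$ and let $L:\mathbb R^C\times Y\to[0,1]$ be a loss. For a function $f$ of an example, $f_D$ and $f_S$ denote its population and sample means. The reference point $w_0\in\mathbb R^m$ does not depend on $S$. All given functions are assumed Borel, so the suprema below are universally measurable.

We write $B(v,s)$ for the closed Euclidean ball in $\mathbb C^m$. Throughout, $\zeta=\xi+i\xi'$, where $\xi,\xi'\sim\mathcal N(0,I_m)$ are independent. For $\varepsilon\in(0,1/2]$ put
$$r(\varepsilon):=\sqrt{2\ln(1/\varepsilon)}+\sqrt{2\ln\big(3200\ln(12000\,m)\big)}+1 .$$
For $m\le10^{12}$ we have $r(\varepsilon)\le\sqrt{2\ln(1/\varepsilon)}+6$. In comparison, $\|\zeta\|$ is about $\sqrt{2m}$.

**Definition 3.1** (Analytic network). An *activation* is a function $g:\mathbb R\to\mathbb R$ together with an open set $G\subseteq\mathbb C$ whose components are simply connected, and a holomorphic function on $G$, also denoted $g$, that agrees with it on $G\cap\mathbb R$. An *analytic network* with activations $(g_k,G_k)$ computes
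$$u_k=p_k(w,a_1,\dots,a_{k-1}),\qquad a_k=g_k(u_k)\quad(1\le k\le N),\qquad h_w(x)=p(w,a_1,\dots,a_N)\in\mathbb R^C .$$
Here the $p_k$ and the coordinates of $p$ are polynomials whose real coefficients may depend on $x$. Let $\Omega_x$ be the set of $v\in\mathbb C^m$ for which the recursion, run with the holomorphic activations, has $u_k\in G_k$ at every step. This set is open, and the $u_k$ and $v\mapsto h_v(x)$ are holomorphic on it.

For erf, GELU and the exponential we may take $G=\mathbb C$. For tanh, the sigmoid, softplus and SiLU we take a horizontal strip. For the functions $1/u$ and $u^{-1/2}$ in softmax and layer normalization we take $\mathbb C\setminus(-\infty,0]$. The definition allows weight sharing and skip connections, so it includes transformers. It even includes ReLU, with $G=\mathbb C\setminus i\mathbb R$.

Everything in this section rests on the following fact.

**Proposition 3.2.** *Let $h$ be an analytic network, and fix $x$, $w\in\mathbb R^m$, $\sigma>0$ and $\varepsilon\in(0,1/2]$. If $K\subseteq\mathbb R^C$ is open and convex and $h_w(x)\notin K$, then*
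$$\mathbb P\Big(B\big(w+\sigma\zeta,\sigma r(\varepsilon)\big)\subseteq\{v\in\Omega_x:\operatorname{Re}h_v(x)\in K\}\Big)<\varepsilon .$$

**Proof:** The set $A$ of values of $\zeta$ for which the inclusion holds is open. Suppose that it has probability at least $\varepsilon$. By Lemma 5.1 there is a $y$ such that every $e^{i\theta}y$ is at distance less than $r(\varepsilon)$ from $A$. Hence the circle $v_\theta=w+\sigma e^{i\theta}y$ lies in $\Omega_x$, and $\operatorname{Re}h_{v_\theta}(x)\in K$ for all $\theta$. By Lemma 5.2 the disc bounded by this circle also lies in $\Omega_x$. The mean value property and convexity give
$$h_w(x)=\frac1{2\pi}\int_0^{2\pi}\operatorname{Re}h_{v_\theta}(x)\,d\theta\in K,$$
a contradiction. ∎

We first treat losses for which every set $\{z:L(z,y)<c\}$ is open and convex. Examples are the multi-class 0-1 loss with ties counted as errors, the ramp loss, and $\min(1,L')$ for any convex $L'\ge0$. Let $\operatorname{kl}$ be the Bernoulli relative entropy and $\operatorname{kl}^{-1}(q\mid c):=\sup\{p\in[q,1]:\operatorname{kl}(q\|p)\le c\}$.

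**Theorem 3.3** (Derandomization). *Let $h$ be an analytic network and let $L$ be such a loss. Fix $\sigma>0$ and $\varepsilon\in(0,1/2]$. Define*
$$L^+(v;x,y):=\sup_{v'\in B(v,\sigma r(\varepsilon))}L\big(\operatorname{Re}h_{v'}(x),y\big)$$
*if this ball lies in $\Omega_x$, and $L^+(v;x,y):=1$ otherwise. Then, for all $w\in\mathbb R^m$ and all $(x,y)$,*
$$(1-\varepsilon)\,L(h_w(x),y)\le\mathbb E\,L^+(w+\sigma\zeta;x,y).\tag{1}$$
*Consequently, for $n\ge8$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every $w\in\mathbb R^m$ satisfies*
$$L_D(h_w)\le\frac1{1-\varepsilon}\operatorname{kl}^{-1}\left(\mathbb E\,L^+_S(w+\sigma\zeta)\ \middle|\ \frac1n\Big(\frac{\|w-w_0\|^2}{2\sigma^2}+\ln\frac{2\sqrt n}\delta\Big)\right).$$

**Proof:** Apply Proposition 3.2 to $K=\{z:L(z,y)<L(h_w(x),y)\}$. It shows that $L^+(w+\sigma\zeta;x,y)\ge L(h_w(x),y)$ with probability at least $1-\varepsilon$, which gives (1).

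Theorem 5 of Maurer (2004) states that, for a $[0,1]$-valued loss $f$, a prior $P$ and $n\ge8$, with probability at least $1-\delta$ all posteriors $Q$ satisfy
$$n\operatorname{kl}(\mathbb E_Qf_S\,\|\,\mathbb E_Qf_D)\le D_{\rm KL}(Q\|P)+\ln(2\sqrt n/\delta).$$
Apply it to $f=L^+$, with $P$ and $Q$ the laws of $w_0+\sigma\zeta$ and $w+\sigma\zeta$. Their imaginary parts have the same law, so $D_{\rm KL}(Q\|P)=\|w-w_0\|^2/(2\sigma^2)$. Integrating (1) over $D$ completes the proof. ∎

We next remove the perturbations from the statement.

**Definition 3.4** (Sharpness). Fix a scale $\ell>0$, an input $x$ and a real $w\in\Omega_x$. Let $\rho_k\in(0,\infty]$ be the distance from $u_k(w)$ to $\mathbb C\setminus G_k$. With the $\rho_k$ held fixed and $u/\infty:=0$, set
$$Z(v):=\big(\ell\,h_v(x),\ u_1(v)/\rho_1,\dots,u_N(v)/\rho_N\big),\qquad P_j(y):=\frac1{j!}\frac{d^j}{d\lambda^j}Z(w+\lambda y)\Big|_{\lambda=0}$$
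for $y\in\mathbb C^m$. Define
$$U(y):=\sup_{j\ge1}\|P_j(y)\|_\infty^{1/j},\qquad\Gamma(w,x):=\big(\mathbb E\,U(\zeta)^2\big)^{1/2},\qquad\Gamma_S(w):=\Big(\frac1n\sum_{i=1}^n\Gamma(w,x_i)^2\Big)^{1/2}.$$
If $w\notin\Omega_x$, put $\Gamma(w,x):=\infty$. We also write
$$\Delta_{\sigma,r}:=\sup_{v\in B(w+\sigma\zeta,\sigma r)}\|Z(v)-Z(w)\|_\infty,$$
with $\Delta_{\sigma,r}:=\infty$ if the ball is not contained in $\Omega_x$.

Cauchy's estimates give $U(y)=O(\|y\|)$, so $\Gamma(w,x)$ is finite for $w\in\Omega_x$. When all activations are entire, it depends only on the derivatives of the score map at $w$.

**Theorem 3.5** (Generalization from local sharpness). *Let $h$ be an analytic network. Let $L$ take values in $[0,1]$ and be $\ell$-Lipschitz in $z$ for the norm $\|\cdot\|_\infty$. Fix $R>0$ and $\delta\in(0,1)$, and put $r:=r\big(1/(16Cn^2)\big)$. With probability at least $1-\delta$, every $w\in\mathbb R^m$ with $\|w-w_0\|\le R$ satisfies*
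$$L_D(h_w)\le L_S(h_w)+2\ln\Big(\frac{20n}\delta\Big)\,\frac{1+10\,r\,R\,\Gamma_S(w)}{\sqrt n}.$$

**Proof:** Let $J:=\lceil\log_4n\rceil$. For $0\le j\le J$ put $\sigma_j:=2^{-j}R$ and $V_j:=w+\sigma_j\zeta_j$, where the $\zeta_j$ are independent copies of $\zeta$. Expectations below are over these copies.

*Upper estimates of the loss.* Fix $(x,y)$ and write $L_*:=L(h_w(x),y)$. Let $I_j$ be the smallest product of intervals containing $\{\operatorname{Re}h_v(x):v\in B(V_j,\sigma_jr)\}$, or $\mathbb R^C$ if this ball is not contained in $\Omega_x$. Define
$$M_{-1}:=1,\qquad M_j:=\min\Big(M_{j-1},\ \sup_{z\in I_j}L(z,y)\Big),\qquad f_j:=M_{j-1}-M_j\in[0,1].$$
Then $f_j$ is a function of $(V_0,\dots,V_j)$ and $(x,y)$ only, and $M_J=1-\sum_jf_j$.

If $h_w(x)\notin I_j$, the image of the ball lies in one of the $2C$ open half-spaces $\{z:\pm(z_c-h_w(x)_c)>0\}$. Let $E$ be the event that $h_w(x)\in I_j$ for all $j$. By Proposition 3.2 and $J+1\le2n$, it fails with probability at most $2C(J+1)/(16Cn^2)\le1/(4n)$. On $E$ we have $M_j\ge L_*$ for every $j$. Hence
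$$L_*\le\mathbb EM_J+\frac1{4n}.\tag{2}$$

*Estimates on the sample.* Put $H:=10rR\,\Gamma_S(w)$ and $A:=\sqrt{1+H^2}$. The claim is trivial for those $w$ with $A>\sqrt n$, so assume $A\le\sqrt n$. On a training example, the Lipschitz property gives $M_j\le L_*+\min(1,\Delta_{\sigma_j,r})$. By Proposition 6.1(i), the last term has $L^2$ norm at most $5\sigma_jr\,\Gamma(w,x)$. Since $2^J\ge\sqrt n$,
$$\mathbb E(M_J)_S\le L_S(h_w)+\frac{H}{2\sqrt n}.\tag{3}$$
On $E$ we also have $f_j\le M_{j-1}-L_*\le\min(1,\Delta_{\sigma_{j-1},r})$ for $j\ge1$. Since $4^J\le4n$,
$$\mathbb E(f_j^2)_S\le4^{-j}H^2+\frac1{4n}\le4^{-j}A^2.\tag{4}$$
The final bound in (4) holds for $j=0$ as well, because $f_0\le1$.

*PAC-Bayes step.* For $u\ge0$ we have $e^{u-u^2/2}\le1+u$. Thus, for fixed $V_0,\dots,V_j$ and $\lambda>0$, the variable
$$\exp\big(n\lambda[(f_j)_S-(f_j)_D]-n\lambda^2(f_j^2)_S/2\big)$$
has mean at most $1$ over $S$. Take as prior the law of $(w_0+\sigma_k\zeta_k)_{k\le j}$. The KL divergence of the law of $(V_k)_{k\le j}$ from it is at most $\sum_{k\le j}4^k/2\le4^j$. Markov's inequality and the Donsker–Varadhan inequality show that, with probability at least $1-\delta'$, all $w$ in the ball satisfy
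$$\mathbb E\big[(f_j)_S-(f_j)_D\big]\le\frac\lambda2\,\mathbb E(f_j^2)_S+\frac{4^j+\ln(1/\delta')}{\lambda n}.\tag{5}$$
Take $\delta'=\delta/(J+1)^2$ and a union bound over $j$ and over $\lambda=4^j/(a\sqrt n)$ with $a\in\{1,2,4,\dots,2^J\}$.

For a given $w$, choose $a$ in this grid with $A/2\le a\le A$. Then $A^2/(2a)+a\le3A/2$. By (4), the right side of (5) is at most
$$\frac A{\sqrt n}\Big(\frac32+4^{-j}\ln\frac1{\delta'}\Big).$$
The left sides of (5) sum to $\mathbb E(M_J)_D-\mathbb E(M_J)_S$. Together with (2) and (3), this gives
$$L_D(h_w)-L_S(h_w)\le\frac A{\sqrt n}\Big(\frac32(J+1)+\frac43\ln\frac{(J+1)^2}\delta+\frac34\Big).$$
Using $\ln(J+1)\le(J+1)/e$ and $J+1\le\log_4n+2$, the bracket is at most $2\ln(20n/\delta)$. Finally, $A\le1+H$. ∎

**Corollary 3.6** (Classification). *Fix $\gamma,s>0$ and $n\ge8$, and put $\ell:=2/\gamma$ and $r:=r(1/n)$. Let $\pi_S(w)$ be the fraction of training examples for which $h_w(x)_y-\max_{k\ne y}h_w(x)_k<\gamma$ or $\Gamma(w,x)>s$. With probability at least $1-\delta$, every $w\in\mathbb R^m$ satisfies*
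$$L_D^{0\text{-}1}(h_w)\le\frac n{n-1}\operatorname{kl}^{-1}\left(\min\Big(1,\pi_S(w)+\frac1n\Big)\ \middle|\ \frac{98\,r^2s^2\|w-w_0\|^2+\ln(2\sqrt n/\delta)}n\right).$$

**Proof:** Use Theorem 3.3 with $\varepsilon=1/n$ and $\sigma=1/(14rs)$. On an example not counted in $\pi_S(w)$, we have $L^+=0$ whenever $\Delta_{\sigma,r}<1$. By Proposition 6.1(i) and Markov's inequality, $\mathbb P(\Delta_{\sigma,r}\ge1)\le(5/14)^{1+r^2}\le1/n$. ∎

When $\pi_S(w)=0$, the rate is $\widetilde O((1+s^2\|w-w_0\|^2)/n)$. In all three results, the fixed parameters can be selected from a grid by a union bound.

**Remark 3.7** (Jacobians and Hessians). For a score coordinate $f$, the corresponding entries of $P_1(\zeta)$ and $P_2(\zeta)$ have second moments $2\ell^2\|\nabla f(w)\|^2$ and $2\ell^2\|\nabla^2f(w)\|_F^2$. These are the two ingredients of the regularizer of Lemire Paquin et al. (2026). For a scalar model that is quadratic in $w$,
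$$\Gamma^2\le2\ell^2\|\nabla f(w)\|^2+\sqrt2\,\ell\,\|\nabla^2f(w)\|_F .$$
In general the higher orders cannot be dropped; see Section 7.

## 4 Specialization of the results to fully connected networks

Consider a network with $T\ge2$ layers and all dimensions at most $d$:
$$a_0=x,\qquad z_t=W_ta_{t-1},\qquad a_t=g(z_t),\qquad h_w(x)=z_T .$$
Assume that $|g'|,|g''|\le\beta$ on $G$, where $\beta\ge1$. The following quantities are evaluated at the given pair $(w,x)$, and matrix norms are spectral:
$$b:=\max\Big(\sqrt d,\max_{t<T}\|a_t\|\Big),\qquad\nu:=\max\Big(1,\max_t\|W_t\|\Big),$$
$$\kappa:=\max_{1\le s\le t<T}\Big\|\frac{\partial z_t}{\partial z_s}\Big\|\ge1,\qquad\chi:=\max_c\Big(\sum_{s=1}^T\Big\|\frac{\partial h_w(x)_c}{\partial z_s}\Big\|^2\Big)^{1/2}.$$
Also put $\rho:=\min(1,\min_k\rho_k)$. For tanh, the sigmoid, softplus, SiLU, GELU and erf, we may take $G=\{|\operatorname{Im}u|<1\}$. Then $\rho=1$ and $\beta$ is an absolute constant.

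**Theorem 4.1.** *There is an absolute constant $c$ such that, for every real $w\in\Omega_x$,*
$$\Gamma(w,x)\le c\,b\,\sqrt{\ln(2Td)}\,\Big(\ell\chi+\beta\nu T^{3/2}\kappa^2+\frac{\sqrt T\kappa}\rho\Big).$$

**Proof:** Put $\eta:=\min\big(\rho/2,\,1/(4\beta\nu T\kappa)\big)$. Let $\mathcal K$ be the set of $v=(V_1,\dots,V_T)\in\Omega_x$ such that
$$\|V_t-W_t\|\le\eta\quad(t\le T),\qquad\|z_t(v)-z_t(w)\|_\infty\le\eta\quad(t<T).$$
Since $\eta<\rho$, induction over the layers shows that $\mathcal K$ is compact. At each of its boundary points one of these constraints is an equality.

*Gradients on $\mathcal K$.* Stack the $z_t$ into one vector $z$. Its differential satisfies $dz=A(v)\,dz+F(v)\,dv$. The only non-zero blocks of $A(v)$ are $A_{t,t-1}=V_t\operatorname{Diag}(g'(z_{t-1}(v)))$, and $(F(v)\,dv)_t=dV_t\,a_{t-1}(v)$. On $\mathcal K$,
$$\|F(v)\|\le b+\beta\eta\sqrt d\le2b,\qquad\|A(v)-A(w)\|\le\beta\eta+\nu\beta\eta\le2\beta\nu\eta .$$
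The matrix $M:=(I-A(w))^{-1}$ has blocks $\partial z_t/\partial z_s$. Its rows in layers $t<T$ form a matrix of norm at most $T\kappa$. The last block column of $E:=A(v)-A(w)$ is zero, so $\|EM\|\le2\beta\nu\eta T\kappa\le1/2$.

Since $(I-A(v))^{-1}=M(I-EM)^{-1}$, each row of this matrix has at most twice the norm of the same row of $M$. A row of $M$ has norm at most $\sqrt T\kappa$ for a hidden unit and at most $\chi$ for an output. Therefore, on $\mathcal K$, each of the at most $Td$ coordinates of
$$Y:=(\ell z_T,\ z_1/\eta,\dots,z_{T-1}/\eta)$$
has gradient norm at most $\Lambda:=4b\max(\ell\chi,\sqrt T\kappa/\eta)$.

*The noise stays in $\mathcal K$.* Put $r:=r(1/2)$, $q:=\max\big(\sqrt{32\ln(16Td)},\,4r\big)$ and $\sigma:=1/(q\Lambda)$. Note that $q\ge8$ and $\sigma\le\eta/(4q\sqrt d)$. Let $(\zeta_\tau)_{0\le\tau\le1}$ be a standard Brownian motion in $\mathbb C^m\cong\mathbb R^{2m}$ with $\zeta_1=\zeta$. Stop the process $w+\sigma\zeta_\tau$ when it reaches the boundary of $\mathcal K$.

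The real and imaginary parts of the coordinates of $Y$ are harmonic. Along the stopped process they are therefore martingales, with quadratic variation at most $\sigma^2\Lambda^2=q^{-2}$. By the exponential martingale inequality, the probability that one of them ever moves by $1/4$ is at most $4Td\,e^{-q^2/32}\le1/4$.

A real standard Gaussian matrix with dimensions at most $d$ has norm above $2\sqrt d+\alpha$ with probability at most $e^{-\alpha^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $\alpha:=\sqrt{2\ln(16T)}\le q/4$. By Lévy's maximal inequality, outside an event of probability $4Te^{-\alpha^2/2}=1/4$, every layer of $\sigma\zeta_\tau$ has norm at most
$$\sigma(4\sqrt d+2\alpha)\le\eta\Big(\frac1q+\frac18\Big)\le\frac\eta4\qquad\text{for all }\tau\le1.$$
Thus, with probability at least $1/2$, the process is never stopped, and at its endpoint $\|Y-Y(w)\|_\infty\le1/2$ and $\|V_t-W_t\|\le\eta/4$.

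*The ball stays in $\mathcal K$.* Move from this endpoint along a segment of length at most $\sigma r$. While the segment remains in $\mathcal K$, each coordinate of $Y$ changes by at most $\sigma r\Lambda\le1/4$, and each $V_t$ changes by at most $\sigma r\le\eta/16$. No constraint becomes an equality, so the whole ball lies in $\mathcal K$, and $\|Y-Y(w)\|_\infty\le3/4$ on it.

Since $\eta\le\rho_k$ for every $k$, we have shown that $\mathbb P(\Delta_{\sigma,r}\le1)\ge1/2$. Proposition 6.1(ii) gives $\Gamma\le2q\Lambda$. To conclude, use $1/\eta\le2/\rho+4\beta\nu T\kappa$, and note that $m\le Td^2$ implies $q=O(\sqrt{\ln(2Td)})$. ∎

Substituting this estimate into Theorem 3.5 gives a bound that can be computed by backpropagation.

**Corollary 4.2.** *For the six activations listed above and a loss as in Theorem 3.5, with probability at least $1-\delta$, every network with $\sum_t\|W_t-W_t^0\|_F^2\le R^2$ satisfies*
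$$L_D(h_w)\le L_S(h_w)+\widetilde O\left(\frac1{\sqrt n}+\frac R{\sqrt n}\Big(\frac1n\sum_{i=1}^nb_i^2\big(\ell\chi_i+\nu T^{3/2}\kappa_i^2\big)^2\Big)^{1/2}\right).$$
*Here $b_i,\chi_i,\kappa_i$ are evaluated at $(w,x_i)$, and $\widetilde O$ hides only absolute constants and logarithms of $n$, $T$, $d$ and $1/\delta$.*

**Remark 4.3** (Comparison). In the standard scaling, inputs and activations have entries of order one, so $b$ is of order $\sqrt d$. Up to polynomial factors in the depth and the local quantities, Corollary 4.2 then requires about $dR^2$ examples.

- For the same Frobenius distance, Theorem 3.1 of Wei and Ma (2020) requires $d^2R^2$ examples. It needs only a Lipschitz derivative of the activation.
- The spectrally normalized bounds of Bartlett et al. (2017) and Neyshabur et al. (2018) also require $d^2R^2$, multiplied by a product of squared spectral norms.
- Daniely and Granot (2019) obtain $dR^2$, which is optimal up to logarithms, for constant depth and bounded spectral norms.

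Corollary 4.2 combines the optimal width dependence with empirical Jacobians and polynomial depth dependence. For example, tanh networks on $[-1,1]^d$ with spectral norms at most $1$ have $\kappa=1$ and $\chi\le\sqrt T$. For $\ell=1$ their gap is $\widetilde O\big(\sqrt{(1+T^3dR^2)/n}\big)$. For ReLU, $\rho$ is the smallest absolute pre-activation, capped at $1$, so Theorem 4.1 contains the inverse pre-activation term found by Nagarajan and Kolter (2019).

## 5 Circles and discs in parameter space

We now prove the two lemmas used in Proposition 3.2. The frequency splitting in the first proof is the one familiar from the inequality of Brezis and Gallouët (1980).

**Lemma 5.1.** *Let $A\subseteq\mathbb C^m$ be a Borel set with $\mathbb P(\zeta\in A)\ge\varepsilon$, where $\varepsilon\in(0,1/2]$. With probability at least $19/20$,*
$$\operatorname{dist}(e^{i\theta}\zeta,A)<r(\varepsilon)\qquad\text{for all }\theta .$$

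**Proof:** Let $\Phi$ be the standard normal distribution function. The Gaussian isoperimetric inequality (Borell, 1975) gives
$$\mathbb P\big(\operatorname{dist}(\zeta,A)\le s\big)\ge\Phi\big(\Phi^{-1}(\varepsilon)+s\big)\qquad(s\ge0).$$
Since $\Phi(-s)\le\frac12e^{-s^2/2}$, we have $\Phi^{-1}(\varepsilon)\ge-\sqrt{2\ln(1/\varepsilon)}$, and therefore
$$\mathbb P\big(\operatorname{dist}(\zeta,A)>r(\varepsilon)-1\big)\le p:=\frac1{6400\ln(12000\,m)}.$$
Define
$$f(y):=\min\Big(1,\big(\operatorname{dist}(y,A)-r(\varepsilon)+1\big)_+\Big).$$
This function is $1$-Lipschitz, and its gradient vanishes almost everywhere on $\{f=0\}$. Hence $\mathbb Ef(\zeta)^2\le p$ and $\mathbb E\|\nabla f(\zeta)\|^2\le p$. By Markov's inequality, it suffices to prove that $\mathbb E\sup_\theta f(e^{i\theta}\zeta)\le1/20$.

Let $\|\cdot\|_2$ denote the Gaussian $L^2$ norm. For $k\in\mathbb Z$ put
$$f_k(y):=\frac1{2\pi}\int_0^{2\pi}f(e^{i\theta}y)e^{-ik\theta}\,d\theta .$$
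The maps $f\mapsto f_k$ are mutually orthogonal projections. Let $\Pi_j$ be the projection onto the Hermite polynomials of degree $j$ on $\mathbb R^{2m}$. Rotations commute with $\Pi_j$, so the maps $f\mapsto f_k$ do too. A polynomial of degree $j$ restricts on each circle to a trigonometric polynomial of degree at most $j$. Thus $\Pi_jf_k=0$ for $|k|>j$, and
$$\sum_k(1+|k|)\|f_k\|_2^2\le\sum_j(1+j)\|\Pi_jf\|_2^2=\mathbb Ef^2+\mathbb E\|\nabla f\|^2\le2p.\tag{6}$$

The function $\theta\mapsto f(e^{i\theta}y)$ is $\|y\|$-Lipschitz. Its Fourier series therefore converges absolutely, and Parseval's identity gives
$$\sum_kk^2\|f_k\|_2^2\le\mathbb E\|\zeta\|^2=2m.\tag{7}$$

Put $k_0:=6400\,m$. We have
$$\sum_{|k|\le k_0}\frac1{1+|k|}\le1+2\ln(k_0+1)\le2\ln(12000\,m),\qquad\sum_{|k|>k_0}\frac1{k^2}\le\frac2{k_0}.$$
Apply Cauchy–Schwarz with (6) for $|k|\le k_0$ and with (7) for $|k|>k_0$. This gives
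$$\mathbb E\sup_\theta f(e^{i\theta}\zeta)\le\sum_k\|f_k\|_2\le\sqrt{4p\ln(12000\,m)}+\sqrt{4m/k_0}=\frac1{40}+\frac1{40}.\qquad∎$$

The second lemma is an elementary case of the continuity principle of several complex variables. It loses nothing from one layer to the next, which is why the depth does not appear in Section 3.

**Lemma 5.2.** *If $w+\lambda y\in\Omega_x$ for all $|\lambda|=1$, then $w+\lambda y\in\Omega_x$ for all $|\lambda|\le1$.*

**Proof:** Suppose that $u_j(w+\lambda y)\in G_j$ for all $j<k$ and $|\lambda|\le1$. Then $\varphi(\lambda):=u_k(w+\lambda y)$ is holomorphic near the closed unit disc. It maps the unit circle into a single component $G'$ of $G_k$. Since $G'$ is simply connected, this closed curve has winding number zero around every $c\notin G'$. By the argument principle, $\varphi$ takes no such value in the disc. Hence $\varphi$ maps the closed disc into $G_k$, and the claim follows by induction on $k$. ∎

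## 6 Sharpness and the tolerable level of noise

The next result links the Taylor coefficients at $w$ to the behavior of the network under noise. Deriving moment bounds from the sub-mean inequality follows Graczyk, Kemp and Loeb (2010).

**Proposition 6.1.** *Let $w\in\Omega_x$ be real, let $\sigma>0$, and write $\Gamma=\Gamma(w,x)$.*

*(i) For $r\ge1$ and $q:=1+r^2$, we have $\|\min(1,\Delta_{\sigma,r})\|_{L^q}\le5\sigma r\,\Gamma$.*

*(ii) If $\mathbb P(\Delta_{\sigma,r(1/2)}\le1)\ge1/2$, then $\Gamma\le2/\sigma$.*

**Proof:** We first record three properties of $U$.

*Sub-mean inequality.* Each coordinate $P$ of $P_j$ is a homogeneous polynomial of degree $j$. Hence $U(\lambda y)=|\lambda|U(y)$, and $|P|^{1/j}$ is subharmonic on complex lines. Taking suprema shows that $U(y)$ is at most the average of $U(y+e^{i\theta}y')$ over $\theta$, for every $y'$. By rotation invariance, for an independent copy $\zeta'$ of $\zeta$ and $s\ge0$,
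$$U(y)\le\mathbb E\,U(y+s\zeta').\tag{8}$$

*Moments.* Let $T_sf(y):=\mathbb Ef(sy+\sqrt{1-s^2}\,\zeta')$. The hypercontractive inequality of Nelson (1973) states that $\|T_sf\|_q\le\|f\|_2$ for $q\ge2$ and $s=(q-1)^{-1/2}$. By (8), $sU\le T_sU$. Therefore
$$\|U(\zeta)\|_q\le\sqrt{q-1}\;\Gamma\qquad(q\ge2).\tag{9}$$

*Displacements.* We claim that
$$U(y)<\tfrac12\quad\Longrightarrow\quad w+y\in\Omega_x\ \text{ and }\ \|Z(w+y)-Z(w)\|_\infty\le2U(y).\tag{10}$$
Choose $s>1$ with $sU(y)<1/2$. Suppose that $u_j(w+\lambda y)\in G_j$ for $j<k$ and $|\lambda|<s$. Then $u_k(w+\lambda y)$ is holomorphic on this disc and equals its Taylor series there. If $\rho_k<\infty$, it differs from $u_k(w)$ by at most $\rho_k\sum_{j\ge1}(sU(y))^j<\rho_k$, so it lies in $G_k$. If $\rho_k=\infty$, then $G_k=\mathbb C$. By induction the disc lies in $\Omega_x$. Summing the Taylor series of $Z$ at $\lambda=1$ gives (10).

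(i) Put $U^*(y):=\sup_{\|y'\|\le r}U(y+y')$. By (10), $\min(1,\Delta_{\sigma,r})\le2\sigma U^*(\zeta)$. Let $\|y'\|\le r$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $\mathbb R^{2m}$. Inequality (8), a shift of the Gaussian measure and Hölder's inequality give
$$U(y+y')\le\mathbb E\Big[U(y+\zeta')\,e^{\langle y',\zeta'\rangle-\|y'\|^2/2}\Big]\le e^{r^2/(2(q-1))}\big(\mathbb E\,U(y+\zeta')^q\big)^{1/q}.$$
The exponential factor equals $\sqrt e$, and $\zeta+\zeta'$ has the law of $\sqrt2\,\zeta$. By (9), $\|U^*(\zeta)\|_q\le\sqrt{2e}\,r\,\Gamma$. Since $2\sqrt{2e}<5$, part (i) follows.

(ii) Apply Lemma 5.1 to the set on which $\Delta_{\sigma,r(1/2)}\le1$. With probability at least $19/20$, the circle $w+\sigma e^{i\theta}\zeta$ lies in $\Omega_x$, and $\|Z-Z(w)\|_\infty\le1$ on it. Lemma 5.2 and Cauchy's estimates then give $\sigma^j\|P_j(\zeta)\|_\infty\le1$ for all $j$, that is, $U(\zeta)\le1/\sigma$. By Cauchy–Schwarz and (9),
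$$\Gamma^2\le\sigma^{-2}+\frac{\|U(\zeta)\|_4^2}{\sqrt{20}}\le\sigma^{-2}+\frac3{\sqrt{20}}\Gamma^2 .$$
Since $\Gamma$ is finite and $3/\sqrt{20}<3/4$, we obtain $\Gamma\le2/\sigma$. ∎

**Remark 6.2** (Real directional derivatives). The sub-mean inequality on the circle $(\zeta+e^{2i\theta}\bar\zeta)/2$ bounds $U(\zeta)/2$ by the average of $U(\operatorname{Re}(e^{-i\theta}\zeta))$. Each $\operatorname{Re}(e^{-i\theta}\zeta)$ is a real standard Gaussian vector, so $\Gamma\le2(\mathbb E\,U(\xi)^2)^{1/2}$. Theorem 3.5 therefore also gives a bound in terms of ordinary derivatives along real random directions.

## 7 Real perturbations and finitely many derivatives are not enough

Let $D$ be uniform on the standard basis of $\mathbb R^{2n}$, with every label equal to $+1$. For $w=(w',w'')\in\mathbb R^{2n}\times\mathbb R^{2n}$ and $A\ge10n^2$, consider the analytic network
$$h_w(x):=1-2\exp\Big(-A\Big[\big(\langle w',x\rangle-n^{-1/2}\big)^2+\sum_j(w''_j)^2\Big]\Big),$$
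which classifies by its sign. Given $S$, let $w_S$ have $w''=0$, and let $w'$ equal $n^{-1/2}$ on the unseen basis vectors and $0$ on the others. Then $\|w_S\|^2\le2$.

**Proposition 7.1.** *For every sample $S$, the classifier $h_{w_S}$ has error at least $1/2$. Nevertheless, each training input $x$ has the following properties.*

*(i) With probability at least $1-3e^{-n/6}$ over $\xi\sim\mathcal N(0,I_{4n})$, for every $\sigma>0$, we have $h_v(x)\ge1-2e^{-n}$ on the whole real ball of radius $\sigma\sqrt n/2$ around $w_S+\sigma\xi$.*

*(ii) As $A\to\infty$, $h_{w_S}(x)\to1$, and every derivative of $w\mapsto h_w(x)$ at $w_S$ of fixed positive order tends to $0$.*

**Proof:** The unseen inputs have mass at least $1/2$, and $h_{w_S}=-1$ on them.

(i) Let $\xi_1,\xi_2$ be the two blocks of $\xi$. The chi-square and Gaussian tail bounds show that $\|\xi_2\|\ge\sqrt n$ and $|\langle\xi_1,x\rangle|\le\sqrt n$, except with probability $(\sqrt e/2)^n+2e^{-n/2}\le3e^{-n/6}$. On this event, let $v=(v',v'')$ be in the ball and put $p:=\langle v',x\rangle$. Then $\|v''\|\ge\sigma\sqrt n/2$ and $|p|\le3\sigma\sqrt n/2\le3\|v''\|$. Hence
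$$(p-n^{-1/2})^2+\|v''\|^2\ge(p-n^{-1/2})^2+\frac{p^2}9\ge\frac1{10n},$$
which proves (i).

(ii) The quantity $1-h_{w_S}(x)$ and each of these derivatives is a polynomial in $A$ multiplied by $e^{-A/n}$. ∎

Take $n$ large, $w_0=0$, $\sigma=1$ and $\varepsilon=1/2$. By (i), a version of Theorem 3.3 with real noise and real balls would certify error $O(\ln n/n)$, which is false. By (ii), Theorem 3.5 fails for the ramp loss if the supremum defining $U$ is restricted to any fixed number of orders. In particular, the Jacobian and Hessian at the trained weights do not suffice in general. This is consistent with the theorems of Lemire Paquin et al. (2026), whose suprema are large in this example.

**Remark 7.2** (Optimality of the rate). For $h_w(x)=\langle w,x\rangle$ we have $\Gamma(w,x)=\sqrt2\,\ell\|x\|$. Keep the same $D$, take $L(z,y)=\min(1,z_+)$, and let $w$ equal $R/\sqrt{2n}$ on the unseen coordinates and $0$ elsewhere. The generalization gap is at least $\frac12\min(1,R/\sqrt{2n})$. Thus the rate $R\,\Gamma_S/\sqrt n$ cannot be improved in general beyond logarithmic factors.

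## 8 Conclusion

For analytic networks, flatness on the training sample certifies the deterministic predictor, provided that it is measured in complex directions or, equivalently, through all Taylor coefficients at the trained weights. The argument is the same for every architecture and requires no global control of the network.

Our results concern bounded losses, and we have not evaluated them numerically, so we do not claim that they are non-vacuous for trained models. It would be useful to obtain first-order estimates like Theorem 4.1 for attention layers, and to test the loss $L^+$ as a training objective. We also do not know whether the term $\ln\ln m$ in Lemma 5.1 is necessary.
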